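# A SHORT PROOF OF THE BEST APPROXIMATION THEOREM FOR THE COMPOSITE STEP BICONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bank and Chan proved that, under a continuity condition with constant $\Gamma$ and an inf-sup condition with constant $\delta$, the composite step biconjugate gradient iterates are within a factor $1+\Gamma/\delta$ of the best approximation from the Krylov subspace. In their setting (real matrices, inner product norms, no Lanczos breakdown) we prove this by one chain of estimates whose only inequalities are the two hypotheses. The argument needs neither the triangle inequality nor a projection operator, and it gives the known sharp constant $\Gamma/\delta$ directly.

**Key words.** Biconjugate Gradients, Inf-Sup Condition, Best Approximation.

**AMS(MOS) subject classifications.** 65F10, 65N30

## 1. Introduction.

This note concerns the error of the composite step biconjugate gradient method (CSBCG) applied to a real linear system

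$$Ax=r_0, \tag{1}$$

with $A$ nonsingular but not necessarily symmetric or definite. The method computes a subsequence of the biconjugate gradient iterates, stepping over those associated with small or zero pivots. The main convergence result of Bank and Chan [4, Theorem 4.1] assumes that the Lanczos process does not break down, and that continuity and inf-sup conditions hold with constants $\Gamma$ and $\delta$ in two inner product norms. It states that the error of each computed iterate is at most $1+\Gamma/\delta$ times the smallest error attainable in the Krylov subspace.

Two kinds of proof are standard. The one in [4] follows Babuška [3], [2]. It bounds the distance from the iterate to an arbitrary trial vector, and then reaches the error through the triangle inequality. The other is due to Xu and Zikatanov [12], who obtain the better constant $\Gamma/\delta$ from the identity $\|I-P\|=\|P\|$ for nontrivial projections in Hilbert space. That identity appears in Kato [8], and further proofs can be found in [11], [1], [10]. Li, Zikatanov and Zuo [9, Theorem 3.2] give the better constant for biconjugate gradient approximations. Carstensen [6] gives a direct proof of the formula for the best possible constant which avoids applying Kato's lemma; we have not compared that argument with ours in detail.

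The proof below applies the inf-sup condition to a trial vector *of the same length as the error*, so that it estimates the error itself. Apart from the hypotheses and the Galerkin equations, it uses only the fact that in an inner product norm

$$\|d+\tau e\|=\|e+\tau d\|\qquad\text{whenever }\|d\|=\|e\|,\ \tau\in\mathcal R. \tag{2}$$

Neither (2) nor the constant $\Gamma/\delta$ is new. Identity (2) is the symmetry by which Ficken [7] characterized inner product spaces. It is also a known device for proving $\|I-P\|=\|P\|$, and the closest earlier argument is its use for that purpose by Stern [10, Theorem 4.1]; see also [11]. Our contribution is to apply it directly to the Galerkin error, after which the projection and its norm are no longer needed. This removes most of the second kind of proof. The saving over the first kind is modest: the length is about the same, but there is one inequality fewer and the constant is sharp.

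In section 2, we recall the equations defining the iterates. In section 3, we prove the theorem and deduce the other best approximation estimates of [4]. No earlier result is assumed in these proofs. In section 4, we compare the arguments step by step and give an example in which the bound is attained.

## 2. The Galerkin Equations.

Let $A$ and the preconditioner $B$ be nonsingular real $n\times n$ matrices. Along with (1), the method treats the system $A^t\tilde x=\tilde r_0$, starting from $x_0=\tilde x_0=0$. In the absence of breakdown, $k\ge1$ Lanczos steps generate the $k$-dimensional spaces

$$
\begin{aligned}
\mathcal V_k&=\operatorname{span}\{(B^{-1}A)^jB^{-1}r_0:\ 0\le j<k\},\\
\mathcal W_k&=\operatorname{span}\{(B^{-t}A^t)^jB^{-t}\tilde r_0:\ 0\le j<k\}.
\end{aligned}
$$

At a step where iterates are computed, they are by definition [4, (9)–(12)] the vectors $x_k\in\mathcal V_k$ and $\tilde x_k\in\mathcal W_k$ satisfying

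$$w^tA(x-x_k)=0\qquad\text{for all }w\in\mathcal W_k, \tag{3}$$

$$v^tA^t(\tilde x-\tilde x_k)=0\qquad\text{for all }v\in\mathcal V_k. \tag{4}$$

The rule for choosing between $1\times1$ and $2\times2$ steps plays no part in what follows, so the results also cover the ordinary biconjugate gradient iterates whenever these exist.

As in [4], we fix arbitrary symmetric positive definite matrices $M_r$ and $M_\ell$, and set

$$\|v\|_r^2=v^tM_rv,\qquad \|w\|_\ell^2=w^tM_\ell w .$$

## 3. The Best Approximation Theorem.

**THEOREM 3.1.** *Let $k\ge1$ be a step at which $x_k$ is computed. Assume the continuity condition*

$$|w^tAv|\le\Gamma\,\|v\|_r\|w\|_\ell\qquad\text{for all }v,w\in\mathcal R^n, \tag{5}$$

*and, for some $\delta_k>0$, the inf-sup condition*

$$\sup_{w\in\mathcal W_k,\ \|w\|_\ell\le1}w^tAv\ \ge\ \delta_k\|v\|_r\qquad\text{for all }v\in\mathcal V_k. \tag{6}$$

*Then*

$$\|x-x_k\|_r\le\frac{\Gamma}{\delta_k}\,\inf_{v\in\mathcal V_k}\|x-v\|_r. \tag{7}$$

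*Proof.* We may assume that $e=x-x_k\neq0$. Given $v\in\mathcal V_k$, write $x_k-v=\tau d$, where $\tau$ is real and $d\in\mathcal V_k$ has length $\|d\|_r=\|e\|_r$. (If $v=x_k$, take $\tau=0$ and any such $d$.) Then $d+\tau e$ has the same length as $e+\tau d=x-v$, since both squared lengths equal $(1+\tau^2)\|e\|_r^2+2\tau\,d^tM_re$. With suprema as in (6), we use (6), (3) and (5) in turn to get

$$\delta_k\|e\|_r=\delta_k\|d\|_r\le\sup_w w^tAd=\sup_w w^tA(d+\tau e)\le\Gamma\|d+\tau e\|_r=\Gamma\|x-v\|_r.\qquad\Box$$

Condition (5) is (34) of [4], and by homogeneity (6) is (35) of [4], where it is assumed that $\delta_k\ge\delta>0$ at every computed step. Since $\Gamma/\delta_k<1+\Gamma/\delta$, Theorem 3.1 contains [4, Theorem 4.1] in full.

**COROLLARY 3.2.** *Under the hypotheses of Theorem 3.1,*

$$\|\tilde x-\tilde x_k\|_\ell\le\frac{\Gamma}{\delta_k}\,\inf_{w\in\mathcal W_k}\|\tilde x-w\|_\ell. \tag{8}$$

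*Proof.* Let the columns of $X$ and $Y$ be bases of $\mathcal V_k$ and $\mathcal W_k$ with $X^tM_rX=Y^tM_\ell Y=I$. Condition (6) says that every singular value of the square matrix $Y^tAX$ is at least $\delta_k$. Its transpose has the same singular values. Hence (6), like (5), remains true when $A$ is replaced by $A^t$ and the two spaces and norms are interchanged. The proof of Theorem 3.1 now applies, with (4) in place of (3). $\Box$

**COROLLARY 3.3.** *Under the hypotheses of Theorem 3.1,*

$$\|x-x_k\|_r\le\frac{\Gamma}{\delta_k}\,\inf_p\big\|p(M_r^{1/2}B^{-1}AM_r^{-1/2})\big\|_2\ \|x-x_0\|_r,$$

$$\|\tilde x-\tilde x_k\|_\ell\le\frac{\Gamma}{\delta_k}\,\inf_p\big\|p(M_\ell^{1/2}B^{-t}A^tM_\ell^{-1/2})\big\|_2\ \|\tilde x-\tilde x_0\|_\ell,$$

*where $p$ ranges over the real polynomials of degree at most $k$ with $p(0)=1$, and $\|\cdot\|_2$ is the spectral norm.*

*Proof.* Since $r_0=Ax$, the vector $v=x-p(B^{-1}A)x$ lies in $\mathcal V_k$, and

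$$\|x-v\|_r=\big\|p(M_r^{1/2}B^{-1}AM_r^{-1/2})\,M_r^{1/2}x\big\|_2 .$$

The first bound follows from (7), because $\|M_r^{1/2}x\|_2=\|x-x_0\|_r$. The second follows from (8) in the same way, using $w=\tilde x-p(B^{-t}A^t)\tilde x\in\mathcal W_k$. $\Box$

These corollaries contain Corollary 4.2, Theorem 4.3 and Corollary 4.4 of [4].

Suppose in particular that $A$ and $B$ are symmetric positive definite, $\tilde r_0=r_0$, and $M_r=M_\ell=A$. Then $\mathcal W_k=\mathcal V_k$, and we may take $\Gamma=\delta_k=1$. Estimate (7) becomes the exact minimization property of the conjugate gradient method, which the bound in [4] misses by a factor of 2.

## 4. Comparison with Earlier Proofs.

The proof in [4] applies (6) to $x_k-v$ and obtains $\delta_k\|x_k-v\|_r\le\Gamma\|x-v\|_r$. In the triangle with vertices $x$, $x_k$ and $v$, this bounds a side other than the error. A third inequality is needed to pass to the error, and it produces the additive 1. The proof of Theorem 3.1 replaces that inequality by the equality (2). The triangle inequality has the advantage of holding in every norm, but the theorem of [4] concerns only inner product norms.

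The proof of the sharp bound in [12], [10] has four parts:

1. Extend $x\mapsto x_k$ to a linear projection $P$ on the whole space.
2. Write $x-x_k=(I-P)(x-v)$.
3. Show that $\|P\|\le\Gamma/\delta_k$.
4. Prove separately that $\|I-P\|=\|P\|$ for $P\ne0,I$.

The proof of Theorem 3.1 keeps only the estimate underlying part 3 and one elementary identity from part 4. It involves no operator norm and no approximation other than $x_k$.

There is a geometric reason why so little is needed. If $\theta$ is the angle between $d$ and $e$ in the $M_r$ inner product, then

$$\min_\tau\frac{\|d+\tau e\|_r}{\|d\|_r}=\sin\theta=\min_\tau\frac{\|e+\tau d\|_r}{\|e\|_r}.$$

The hypotheses bound the left side from below by $\delta_k/\Gamma$, and the conclusion is the same bound for the right side. The corresponding fact for projections, that $\|P\|$ is the cosecant of the angle between range and kernel, is well known [5].

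Finally, the constant in (7) cannot be reduced. Let $c,s>0$ with $c^2+s^2=1$, and take

$$A=\begin{bmatrix}c&-s\\ s&c\end{bmatrix},\qquad r_0=\tilde r_0=\begin{bmatrix}1\\0\end{bmatrix},\qquad B=M_r=M_\ell=I.$$

The second pair of Lanczos vectors are nonzero multiples of $(0,1)^t$, so there is no breakdown. We have $\Gamma=1$, $\delta_1=c$ and $x=(c,-s)^t$, and a $1\times1$ step gives $x_1=(1/c,0)^t$. Thus

$$\|x-x_1\|_r=\frac sc,\qquad \inf_{v\in\mathcal V_1}\|x-v\|_r=s,$$

and equality holds in (7). As $c$ varies, $\Gamma/\delta_1$ takes every value greater than 1.
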